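\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Path-complete stability certificates in fixed dimension:\\
polynomial size is achievable, but not by lifting alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint spectral radius (JSR) governs the stability of switched linear systems, and path-complete graphs with one quadratic Lyapunov function per node bound it from above. De Bruijn graphs reach relative accuracy $\eps$ with a number of nodes exponential in $1/\eps$. Local graph lifting was recently proposed to avoid this growth. We prove that, in every fixed dimension $n\ge2$, the growth is avoidable, but not by forward and backward lifts. From any fixed initial graph and with any selection rule, these lifts need $e^{\Omega(1/\eps)}$ nodes in the worst case, and even in expectation for Gaussian systems with at least two modes. In contrast, every system has a certificate with $O(\eps^{-n(n-1)/2})$ nodes, whatever its number of modes. For nonnegative matrices, $\eps^{-n-o(1)}$ nodes suffice. Conversely, there are nonnegative systems with $n+1$ modes, depending on $\eps$, for which every path-complete graph needs $\eps^{-(n-1)+o(1)}$ nodes. For planar systems, the optimal worst-case size is $\Theta(1/\eps)$. Finally, we show that combining node splitting with edge redirection produces polynomial-size certificates for each irreducible system.
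\end{abstract}

\section{INTRODUCTION}

A switched linear system is stable under arbitrary switching exactly when the \emph{joint spectral radius} (JSR) of its matrices is less than one~\cite{jungers}. Since this quantity is hard to compute, stability is usually established through an upper bound that comes with a checkable certificate.

In the \emph{path-complete} framework~\cite{ajpr}, the certificate is a labeled graph with a quadratic form on each node and a matrix inequality on each edge. Its cost is determined by the size of the graph. The standard guarantee comes from De Bruijn graphs: for $M$ modes in dimension $n$, about $M^{(\ln n)/(2\eps)}$ nodes give the JSR within a factor $1+\eps$.

Ninite and Jungers~\cite{nj} set out to avoid this exponential growth by adapting the graph to the system. Their algorithm repeatedly splits a node chosen from the tight constraints, an operation called the \emph{forward lift}. On difficult random planar instances, it returns graphs far smaller than De Bruijn graphs. Their work leaves open how large the lifted graphs can become, how small a certificate can be, and whether other operations would do better. We address these three questions.

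\paragraph{Contributions}
We obtain three groups of results, all for quadratic Lyapunov functions and fixed $n\ge2$.

First, lifting does not remove the exponential growth. Take \emph{any} continuous-time switched system whose growth rate is strictly smaller than the best rate certified by a common quadratic function, and sample it with a small period $h$. To certify a fixed intermediate rate, forward and backward lifts of a fixed graph need $e^{c/h}$ nodes (Theorem~\ref{thm:barrier}). It follows that they need exponentially many nodes in expectation on Gaussian systems (Corollary~\ref{cor:random}). We also give a single planar system on which a two-node graph is exact, while lifts of the initial graph used in the experiments of~\cite{nj} need $2^{1/(6\eps)-7}$ nodes.

Second, every system has a certificate of size polynomial in $1/\eps$ and independent of $M$ (Theorems~\ref{thm:upper} and~\ref{thm:positive}). For each irreducible system, polynomial size is also reached by a local algorithm that redirects edges in addition to splitting nodes (Theorem~\ref{thm:algo}).

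Third, the degree of the polynomial must grow with the dimension (Theorem~\ref{thm:lower}). This lower bound holds for all path-complete graphs, including those designed for the given system.

The table gives the resulting worst-case numbers of nodes as $\eps\to0$. The exponent is determined exactly for planar systems, and within one unit for nonnegative systems. For general systems with $n\ge3$, the gap is wider as $n$ grows.

\begin{center}
\begin{tabular}{llll}
\hline
Graphs & Systems & Lower bound & Upper bound\\
\hline
lifted or De Bruijn & $M\ge2$ & $e^{c/\eps}$ & $e^{C/\eps}$ \ \cite{ajpr}\\
all & $n=2$, $M\ge2$ & $c/\eps$ & $C/\eps$\\
all & nonnegative, $M\ge n+1$ & $\eps^{-(n-1)+o(1)}$ & $\eps^{-n-o(1)}$\\
all & $M\ge n+1$ & $\eps^{-(n-1)+o(1)}$ & $C\eps^{-n(n-1)/2}$\\
\hline
\end{tabular}
\end{center}

\paragraph{Related work}
Lyapunov functions that depend on a finite window of the switching signal are studied in~\cite{lee,dellarossa}. Other graph transformations and a solver-based synthesis method appear in~\cite{athan,debauche,abate}. In this paper, ``lift'' refers only to the forward and backward lifts of~\cite{nj}, which are state splittings in the sense of symbolic dynamics~\cite{lind}. Ahmadi and Jungers~\cite{aj} proved that no bound on the number of quadratic pieces works for all stable systems of a given size. Our lower bounds quantify this obstruction, for graphs, in terms of the accuracy.

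Polynomial bounds in fixed dimension are classical for \emph{polytopic} Lyapunov functions, for which $O(\eps^{-(n-1)/2})$ vertices or facets suffice~\cite{dudley,protasov}. They do not transfer to graphs. The image of a vertex may be bounded by a convex combination of vertices, whereas an edge of a graph compares only two quadratic forms. Theorem~\ref{thm:lower} shows that this restriction at least doubles the worst-case exponent. Sources of individual proof ideas are credited where they are used.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:lift} bounds the cost of lifting from below. Section~\ref{sec:upper} constructs small certificates, and Section~\ref{sec:lower} proves the lower bound for all graphs. Section~\ref{sec:algo} gives the algorithm.

\paragraph{Notations}
We write $|x|$ for the Euclidean norm, $|x|_P=(x^\top Px)^{1/2}$, and $\one$ for the all-ones vector. Powers and exponentials of vectors are taken entrywise. For a word $w=i_1\cdots i_k$, we set $A_w=A_{i_k}\cdots A_{i_1}$. A tuple of matrices is \emph{irreducible} if it has no common invariant subspace other than $\{0\}$ and $\R^n$. Positive constants $c,C$ may change from line to line.

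\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Problem: the size of a certificate}

Let $\A=(A_1,\dots,A_M)$ be real $n\times n$ matrices, with JSR
$\rho(\A)=\lim_k\max_{|w|=k}\|A_w\|^{1/k}$.
A labeled graph $G=(S,E)$ has edges $(a,b,i)$, going from $a$ to $b$ with label $i\in\{1,\dots,M\}$. It is \emph{path-complete} if every word labels a path. This holds in particular when each node has an incoming edge of each label. We denote by $\gamma^\star(G)$ the infimum of the $\gamma>0$ for which there are matrices $P_a\succ0$ with
\begin{equation}\label{eq:lmi}
\gamma^2P_a\succeq A_i^\top P_bA_i\qquad\text{for all }(a,b,i)\in E.
\end{equation}
A path from $a$ to $b$ with label $w$ then gives $\gamma^{2|w|}P_a\succeq A_w^\top P_bA_w$.

\begin{theorem}[{\cite[Theorems 2.4 and 6.1]{ajpr}}]\label{thm:known}
If $G$ is path-complete, then $\rho(\A)\le\gamma^\star(G)$. The dual De Bruijn graph with $M^{k-1}$ nodes satisfies $\gamma^\star(G)\le n^{1/(2k)}\rho(\A)$.
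\end{theorem}

For $0<\eps\le1$, a path-complete graph has \emph{accuracy $\eps$} if $\gamma^\star(G)\le(1+\eps)\rho(\A)$. We let $N(\A,\eps)$ be the least number of nodes of such a graph. If $\rho(\A)=0$, a single node suffices by Theorem~\ref{thm:known}, so we assume $\rho(\A)>0$.

\subsection{Lifts and window refinements}

The \emph{forward lift} at a node $a$ replaces it by copies $a^{(b)}$, one for each out-neighbor $b$. An edge $(a,b,i)$ now leaves from $a^{(b)}$. Every edge that entered $a$, including a loop, is duplicated so that it enters each copy. The \emph{backward lift} is the same operation with the edges reversed. The following notion covers every sequence of such lifts.

\begin{definition}[Window refinement]
Let $X$ be the set of bi-infinite paths of a path-complete graph $G_0$, and let $\sigma$ be the shift on $X$. A graph $G=(S,E)$ is a \emph{window refinement} of $G_0$ if there is a map $v:X\to S$ such that:
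\begin{itemize}
\item for each $x\in X$, the nodes $v(\sigma^tx)$ and the labels of $x$ form a path of $G$;
\item each nonempty set $v^{-1}(a)$ consists of the paths with a prescribed node sequence on an interval of times containing $0$. We call this sequence the \emph{window} of $a$.
\end{itemize}
\end{definition}

For example, a De Bruijn graph of any positive order is a window refinement of the one of order $1$ with the same orientation.

\begin{lemma}\label{lem:window}
Every graph obtained from $G_0$ by forward and backward lifts is a window refinement of $G_0$.
\end{lemma}
\begin{proof}
For $G_0$ itself, let $v(x)$ be the node at time $0$. After a forward lift at $a$, replace the value $v(x)=a$ by $a^{(v(\sigma x))}$. The first property holds by the definition of the lift. The new fiber $v^{-1}(a)\cap\sigma^{-1}v^{-1}(b)$ prescribes nodes on the union of an interval containing $0$ and an interval containing $1$, which is again an interval. Backward lifts are symmetric.
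\end{proof}

We write $N_{G_0}(\A,\eps)\in\mathbb N\cup\{\infty\}$ for the least number of nodes of a window refinement of $G_0$ with accuracy $\eps$. It bounds from below the output size of every lifting algorithm started at $G_0$ that reaches this accuracy.

\subsection{Sampled systems}

Let $\B=(B_1,\dots,B_M)$ be the modes of a continuous-time switched system. Its \emph{growth rate} $\lambda(\B)$ is the infimum of the $\lambda$ for which the products $e^{-\lambda\sum_jt_j}e^{t_kB_{i_k}}\cdots e^{t_1B_{i_1}}$, with $t_j\ge0$, are uniformly bounded. Its \emph{quadratic rate} is
\[
\lambda_Q(\B)=\inf\{\lambda:\ \exists P\succ0,\ B_i^\top P+PB_i\preceq2\lambda P\ \ \forall i\}\ \ge\ \lambda(\B).
\]
The sampled system $e^{h\B}=(e^{hB_i})_i$ has JSR at most $e^{h\lambda(\B)}$.

In a suitable basis, $\B$ is block triangular with irreducible diagonal blocks. Then $\lambda_Q(\B)$ is the largest quadratic rate of these blocks. Indeed, quadratic certificates pass to invariant subspaces and to quotients, while a change of scale makes the off-diagonal blocks arbitrarily small.

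\section{THE COST OF LIFTING}\label{sec:lift}

\subsection{A planar example}

We begin with a system for which a two-node graph is exact. Let
\[
A_1=I,\qquad A_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A_3=\begin{pmatrix}1&0\\1&0\end{pmatrix}.
\]

\begin{proposition}\label{prop:example}
For this system, a path-complete graph with two nodes has $\gamma^\star=\rho(\A)=1$. If $G_0$ is the dual De Bruijn graph of order $1$, with edges $(i,j,i)$, then $N_{G_0}(\A,\eps)\ge2^{1/(6\eps)-7}$.
\end{proposition}
\begin{proof}
Take the edges $(a,a,1)$, $(b,b,1)$, $(a,b,2)$, $(b,a,2)$, $(a,a,3)$ and $(a,b,3)$. For any $\delta>0$, the matrices $P_a=\diag(1,\delta)$ and $P_b=\diag(\delta,1)$ satisfy~\eqref{eq:lmi} with $\gamma^2=1+\delta$. As $A_1=I$, the first claim follows.

Now let~\eqref{eq:lmi} hold on a window refinement with $N$ nodes. In $G_0$, the node at time $t$ equals the label at time $t$, so windows are words. For a uniformly random sequence over $\{1,2\}$, some window occurs with probability at least $1/N$. It is a word $w_-w_+$ over $\{1,2\}$ of length $L\le\log_2N$, where $w_+$ starts at time $0$.

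For every word $u$, the corresponding node carries a closed walk labeled $w_+uw_-$. The matrices $A_{w_\pm}$ are powers of $A_2$. Hence, with $|u|\le7$, we can make the product along this walk equal to $A_2$ or to $A_3$. The matrix $P$ of the node thus satisfies $\Gamma P\succeq A_i^\top PA_i$ for $i=2,3$, where $\Gamma=\gamma^{2(L+7)}$.

Normalize $\tr P=1$, so that $A_2^\top PA_2=I-P$. The inequality for $A_2$ places the eigenvalues of $P$ in $[1/(1+\Gamma),\Gamma/(1+\Gamma)]$. The inequality for $A_3$, evaluated at $(1,0)^\top$, then gives $\Gamma^2\ge2$. Accuracy $\eps$ therefore forces $4(L+7)\eps\ge\ln2$.
\end{proof}

\subsection{The obstruction for sampled systems}

The same exponential cost occurs on open sets of systems. When $h$ is small, nodes joined by short paths must carry almost the same quadratic form. The next lemma turns this form into a common Lyapunov function.

\begin{lemma}\label{lem:core}
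Let $\B$ be irreducible and $\lambda\in\R$. Consider a sequence of periods $h\to0$, tuples $\B'\to\B$, and graphs on which~\eqref{eq:lmi} is feasible for $e^{h\B'}$ with $\gamma=e^{h\lambda}$. Suppose that each graph has a nonempty set of \emph{core} nodes such that:
\begin{itemize}
\item[(i)] every core node reaches every other one in $o(1/h)$ steps, uniformly;
\item[(ii)] for all $i$, $T>0$ and $\zeta>0$, eventually some path of length $(T+o(1))/h$ joins two core nodes and has at most a fraction $\zeta$ of labels other than $i$.
\end{itemize}
Then $\lambda_Q(\B)\le\lambda$.
\end{lemma}
\begin{proof}
Scale the solution so that the largest $\|P_a\|$ over the core is $1$. For $|w|=o(1/h)$, we have $\gamma^{-|w|}A_w=I+o(1)$. By (i), $P_a-P_b=o(1)$ uniformly on the core. Along a subsequence, all core matrices therefore converge to the same nonzero $P\succeq0$.

The product along the path in (ii) is $e^{TB_i}+O(\zeta)+o(1)$. Passing to the limit, and then letting $\zeta\to0$, gives
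\[
e^{2\lambda T}P\succeq e^{TB_i^\top}Pe^{TB_i}\qquad\text{for all }i\text{ and }T>0.
\]
So $\ker P$ is invariant under every $B_i$, and irreducibility gives $P\succ0$. Differentiating at $T=0$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:barrier}
Let $\B$ be any tuple, let $\lambda<\lambda_Q(\B)$, and let $G_0$ be path-complete. There are $c,h_0>0$ such that, for $0<h\le h_0$, every path-complete graph $G=(S,E)$ with $\gamma^\star(G)\le e^{h\lambda}$ for the system $e^{h\B}$ satisfies:
\begin{itemize}
\item[(a)] $|S|\ge c/h$;
\item[(b)] $|S|\ge e^{c/h}$ if $G$ is a window refinement of $G_0$.
\end{itemize}
If $\B$ is irreducible, the same $c$ and $h_0$ work on a neighborhood of $\B$.
\end{theorem}
\begin{proof}
Increasing $\lambda$ slightly, we may assume that $\gamma=e^{h\lambda}$ is feasible. Passing to a diagonal block, we may assume that $\B$ is irreducible. If the theorem fails, there is a sequence as in Lemma~\ref{lem:core} with $|S|=o(1/h)$ in case (a), or $\ln|S|=o(1/h)$ in case (b). We construct cores, which contradicts $\lambda<\lambda_Q(\B)$.

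Every path-complete graph has a path-complete strongly connected component. Otherwise, concatenate one missing word per component into a word $u$. A path labeled by a large power of $u$ would read some copy of $u$ inside a single component, which is impossible. In case (a), such a component is a core.

In case (b), let $H$ be such a component of $G_0$. Suppose first that $H$ is a single cycle once labels and parallel edges are ignored. Its bi-infinite paths then have finitely many node sequences. Their images form a path-complete subgraph of $G$ of bounded size, which (a) excludes.

Otherwise, put $L=\lceil((1+\ln|S|)/h)^{1/2}\rceil$, so that $1+\ln|S|=o(L)$ and $L=o(1/h)$. Let the core consist of the nodes $v(x)$, with $x$ a path in $H$, whose windows have length at most $L$. Any two of these windows can be joined by a path in $H$ of bounded length. This proves (i).

For (ii), fix $i$ and $\zeta<1$. By path-completeness, $H$ has a closed walk $\alpha$ labeled by a power of $i$. Since $H$ is not a single cycle, we can replace $\alpha$ by a power and find a closed walk $\beta$ with the same base point and the same length $r$, but a different node sequence. Form $x$ by concatenating independent blocks, each equal to $\beta$ with probability $\zeta/2$ and to $\alpha$ otherwise.

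A window longer than $L$ prescribes at least $L/r-2$ blocks. Hence $v(x)$ lies outside the core with probability at most
\[
|S|\,(1-\zeta/2)^{L/r-2}\longrightarrow0.
\]
The same bound holds at time $k=r\lfloor T/(hr)\rfloor$. By the law of large numbers, with probability tending to one, at most a fraction $\zeta$ of the blocks between times $0$ and $k$ equal $\beta$. This proves (ii).
\end{proof}

\subsection{Random systems}

To apply Theorem~\ref{thm:barrier} to random matrices, we need one robust gap between the two rates.

\begin{lemma}\label{lem:gap}
For all $n,M\ge2$, there are an irreducible tuple $\B$ and numbers $\lambda_1<\lambda_2<\lambda_Q(\B)$ such that $\lambda(\B')<\lambda_1$ for all $\B'$ near $\B$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\begin{corollary}\label{cor:random}
Fix $n,M\ge2$ and a path-complete graph $G_0$. Let $\A$ have independent standard Gaussian entries. There is $c>0$ such that, for all small $\eps$, with probability at least $c\,\eps^{Mn^2}$,
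\[
N(\A,\eps)\ge c/\eps\qquad\text{and}\qquad N_{G_0}(\A,\eps)\ge e^{c/\eps}.
\]
In particular, $\mathbb E\,N_{G_0}(\A,\eps)\ge e^{c/(2\eps)}$ for all small $\eps$.
\end{corollary}
\begin{proof}
Take $\B$ from Lemma~\ref{lem:gap} and put $h=\eps/(\lambda_2-\lambda_1)$. For $\B'$ in a small ball around $\B$, accuracy $\eps$ on $e^{h\B'}$ implies $\gamma^\star\le e^\eps e^{h\lambda_1}=e^{h\lambda_2}$. Theorem~\ref{thm:barrier} thus applies. These systems fill a set of volume at least $ch^{Mn^2}$ near $(I,\dots,I)$, where the Gaussian density is bounded below.
\end{proof}

\begin{remark}
This bound on the expectation comes from rare systems. It is compatible with the good performance observed in~\cite{nj} on a finite sample.
\end{remark}

\section{POLYNOMIAL-SIZE CERTIFICATES}\label{sec:upper}

We now let a node stand for a quadratic form, with no reference to a window of modes.

\subsection{Arbitrary systems}

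For a function $g:\R^n\to[0,\infty)$, define the compact convex set
\[
\mathcal P(g)=\{P\succeq0:\ x^\top Px\le g(x)\ \ \forall x\}.
\]
This set can have dimension $n(n+1)/2$. Dominating its elements is cheaper than approximating them, and saves $n$ in the exponent. The proof removes one dimension at a time, using Dudley's simultaneous net of points and normals~\cite{dudley}.

\begin{lemma}\label{lem:dominate}
For every $g$ and $0<\eps\le1$, there is a set $\mathcal N\subseteq\mathcal P(g)$ with at most $C_n\eps^{-n(n-1)/2}$ elements such that each $P\in\mathcal P(g)$ satisfies $P\preceq(1+\eps)Q$ for some $Q\in\mathcal N$. The constant $C_n$ depends only on $n$.
\end{lemma}
\begin{proof}
We use induction on $n$. For $n=1$, take the largest element of $\mathcal P(g)$. Let $n\ge2$; all constants below depend only on $n$.

Replacing $g$ by the squared seminorm $\|x\|^2=\max_{P\in\mathcal P(g)}x^\top Px$ does not change $\mathcal P(g)$. If this seminorm has a kernel, we pass to the quotient and apply the induction hypothesis. Otherwise, John's theorem provides coordinates in which $|x|\le\|x\|\le\sqrt n\,|x|$.

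After scaling up, it suffices to treat matrices $P$ that have a \emph{contact point}, that is, a vector $x$ with $x^\top Px=\|x\|^2=1$. Put $\ell=Px$. Then $\ell^\top x=1$, and $|\ell^\top y|\le\|y\|$ for all $y$ by the Cauchy--Schwarz inequality. So $1\le|\ell|\le\sqrt n$, and $u=\ell/|\ell|$ is an outer normal at $x$ to the unit ball $\mathbb B$ of $\|\cdot\|$.

\emph{Rounding the contact pair.} The point $x+u$ lies on the boundary of the sum of $\mathbb B$ and the Euclidean unit ball. This convex surface lies in a ball of radius $2$, so it can be covered by $C\delta^{-(n-1)}$ sets of diameter $\delta$. Two pairs satisfy $(x-x')^\top(u-u')\ge0$, and therefore $x$, $u$ and $\ell=u/(u^\top x)$ are Lipschitz functions of $x+u$. We obtain $C\delta^{-(n-1)}$ contact pairs $(\tilde x,\tilde\ell)$ such that every contact pair is within $C\delta$ of one of them.

\emph{Reducing the dimension.} Fix one such pair. Let $\Pi=I-\tilde x\tilde\ell^\top$, which projects onto $\tilde\ell^\perp$. If the contact pair of $P$ is close to it, then $|P\tilde x-\tilde\ell|\le C\delta$. Expanding $y=(\tilde\ell^\top y)\tilde x+\Pi y$ gives
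\[
\bigl|\,y^\top Py-(\tilde\ell^\top y)^2-|\Pi y|_P^2\,\bigr|\le C_1\delta\bigl((\tilde\ell^\top y)^2+|\Pi y|^2\bigr).
\]
Let $P'$ be the restriction of the form $P+C_1\delta I$ to $\tilde\ell^\perp$. For some $C_2\ge C_1$,
\[
y^\top Py\le(1+C_1\delta)(\tilde\ell^\top y)^2+|\Pi y|_{P'}^2\le(1+C_2\delta)\|y\|^2.
\]
The second inequality says that $P'\in\mathcal P(\tilde g)$, where, for $z\in\tilde\ell^\perp$,
\[
\tilde g(z)=\inf_{\Pi y=z}\bigl[(1+C_2\delta)\|y\|^2-(1+C_1\delta)(\tilde\ell^\top y)^2\bigr]\ge0.
\]
This function depends on $(\tilde x,\tilde\ell)$ but not on $P$. By induction, $P'\preceq(1+\delta)Q'$ for one of $C\delta^{-(n-1)(n-2)/2}$ forms $Q'\in\mathcal P(\tilde g)$. The form
\[
y^\top Qy=\frac{(1+C_1\delta)(\tilde\ell^\top y)^2+|\Pi y|_{Q'}^2}{1+C_2\delta}
\]
belongs to $\mathcal P(g)$, and $P\preceq(1+\delta)(1+C_2\delta)Q$. Take $\delta=\eps/C$ and multiply the two counts.
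\end{proof}

\begin{theorem}\label{thm:upper}
For every finite tuple $\A$ of real $n\times n$ matrices and every $0<\eps\le1$,
\[
N(\A,\eps)\le C_n\,\eps^{-n(n-1)/2},
\]
where $C_n$ depends only on $n$. The graph can be chosen with exactly one incoming edge of each label at each node.
\end{theorem}
\begin{proof}
Let $\delta=\eps/3$ and $r=(1+\delta)\rho(\A)$. The norm $\|x\|=\sup_wr^{-|w|}|A_wx|$ satisfies $\|A_ix\|\le r\|x\|$. Apply Lemma~\ref{lem:dominate} to $g=\|\cdot\|^2$ with accuracy $\delta$.

Fix $Q_0\succ0$ in $\mathcal P(g)$. For each $Q\in\mathcal N$, create a node carrying the positive definite matrix $(Q+\delta Q_0)/(1+\delta)\in\mathcal P(g)$. For a node $b$ and a label $i$, the matrix $r^{-2}A_i^\top P_bA_i$ lies in $\mathcal P(g)$. It is therefore dominated by $(1+\delta)^2P_a$ for some node $a$, and we add the edge $(a,b,i)$. The graph is path-complete, and~\eqref{eq:lmi} holds with $\gamma=(1+\delta)^2\rho(\A)\le(1+\eps)\rho(\A)$.
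\end{proof}

Together with Theorem~\ref{thm:known} and Corollary~\ref{cor:random}, this settles the planar case.

\begin{corollary}
Fix $n=2$ and $M\ge2$, and let $G_0$ be the dual De Bruijn graph of order $1$. As $\eps\to0$,
\[
\sup_\A N(\A,\eps)=\Theta(1/\eps),\qquad\sup_\A N_{G_0}(\A,\eps)=e^{\Theta(1/\eps)}.
\]
\end{corollary}

\subsection{Nonnegative systems}

For nonnegative matrices, diagonal forms are enough. The path that reads a word is chosen using both the past and the future of the word, by means of the Schur test.

\begin{theorem}\label{thm:positive}
If all entries of $\A$ are nonnegative, then $N(\A,\eps)\le\bigl(C\eps^{-1}\ln(2n/\eps)\bigr)^n$ for $0<\eps\le1$, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $\delta=\eps/5$, and scale $\A$ so that $(1+\delta)\rho(\A)=1$. On nonnegative vectors, the function $\nu(x)=\sup_w\|A_wx\|_\infty$ is finite and monotone, and $\nu(A_ix)\le\nu(x)$. Rescale the coordinates so that $\nu$ equals $1$ on each basis vector. Every entry of every product $A_w$ is then at most $1$.

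Put $\theta=1-\delta$. Given a word $i_1\cdots i_k$, define
\[
x_0=\ell_k=\one,\qquad x_t=\theta A_{i_t}x_{t-1}+\delta\one,\qquad\ell_{t-1}=\theta A_{i_t}^\top\ell_t+\delta\one.
\]
These vectors are convex combinations of vectors $A_w\one$ or $A_w^\top\one$, so their entries lie in $[\delta,n]$. Let $D_t=\diag(\ell_{t,j}/x_{t,j})_j$ and $B=\theta A_{i_t}$. By the Cauchy--Schwarz inequality,
\[
(By)_j^2\le(Bx_{t-1})_j\sum_mB_{jm}\frac{y_m^2}{x_{t-1,m}}\le x_{t,j}\sum_mB_{jm}\frac{y_m^2}{x_{t-1,m}}.
\]
Multiply by $\ell_{t,j}/x_{t,j}$, sum over $j$, and use $B^\top\ell_t\le\ell_{t-1}$. This gives $B^\top D_tB\preceq D_{t-1}$.

Take as nodes all diagonal matrices whose diagonal entries are integer powers of $1+\delta$ in $[\delta/n,2n/\delta]$. Include every edge that satisfies~\eqref{eq:lmi} with $\gamma=\sqrt{1+\delta}/\theta$. Rounding each $D_t$ upward yields a path with the given label, so the graph is path-complete. Finally, $\gamma/\rho(\A)=(1+\delta)^{3/2}/(1-\delta)\le1+\eps$.
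\end{proof}

\section{A LOWER BOUND FOR ALL PATH-COMPLETE GRAPHS}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $n\ge2$. For every small $\eps>0$, there is a tuple $\A$ of $n+1$ nonnegative $n\times n$ matrices with
\[
N(\A,\eps)\ge\eps^{-(n-1)+o(1)}.
\]
\end{theorem}

We build a system for which any accurate graph must keep approximate counts of $n-1$ modes, at many time scales at once. We then add up the information that a node needs at each scale. Summing entropy over scales is a standard device in fractal geometry~\cite{hs}. A related lower bound is known for deterministic approximate counters~\cite{wang}. Our graphs may be nondeterministic, so a node may also depend on the future of the word.

In this section and in Appendix~\ref{app:rigid}, constants depend only on $n$.

\subsection{The system}

Let $d=n-1$, and denote the basis of $\R^n$ by $e_0,\dots,e_d$. Put
\[
\omega=\Bigl(\tfrac32,-\tfrac1{2d},\dots,-\tfrac1{2d}\Bigr)^\top,\qquad b_i=-\tfrac1{2d}\one-e_i\quad(1\le i\le d).
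\]
Then $\omega^\top\one=1$, and the $b_i$ form a basis of $\omega^\perp$. Any $y\in\omega^\perp$ satisfies $y_0=\frac23\cdot0+\frac1{3d}\sum_{i\ge1}y_i$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\omega^\top\exp(y)\le1\quad\text{and}\quad\omega^\top y^4<0\qquad\text{for }y\in\omega^\perp\setminus\{0\}.
\end{equation}
Write $D(y)=\diag(\exp y)$ and $\bar x=\exp(-\sum_ib_i)$. For an integer $K\ge1$, let $\A^K$ consist of the $n+1$ matrices
\[
A_0=I,\qquad A_i=D(b_i/K)\quad(1\le i\le d),\qquad A_*=\bar x\,\omega^\top.
\]

\begin{lemma}\label{lem:system}
The tuple $\A^K$ is nonnegative in the coordinates $(\omega^\top x,x_1,\dots,x_d)$, and $\rho(\A^K)=1$.
\end{lemma}
\begin{proof}
For $1\le i\le d$, we have
\[
\omega^\top A_ix=e^{-1/(2dK)}\Bigl(\omega^\top x+\tfrac{1-e^{-1/K}}{2d}\,x_i\Bigr).
\]
Also, $\omega^\top\bar x=\sqrt e\,(3-e)/2>0$. These two facts give nonnegativity. If the word $u$ avoids $*$, then $\omega^\top A_u\bar x\in[0,1]$, by nonnegativity and~\eqref{eq:jensen}. Since the diagonal modes are contractions, all products are bounded. As $A_0=I$, the JSR is $1$.
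\end{proof}

Call a word over $\{0,\dots,d\}$ \emph{balanced} if it has length at most $nK$ and contains each nonzero letter exactly $K$ times. Let $m_t\in\mathbb Z^d$ count the nonzero letters among its first $t$ letters. The next lemma says that, on most short segments, the two end nodes determine the letter counts accurately.

\begin{lemma}\label{lem:rigid}
Let $R$ be a sufficiently large integer, let $\eps K\le R^{-12}$, and let $G$ have accuracy $\eps$ for $\A^K$. To each balanced word one can assign a path $v_0,\dots,v_L$ with that label, and numbers $\Phi_0\le\dots\le\Phi_L\le\Phi_0+C$, with the following property.

Call $[t,t+s]$ \emph{good} for the word if $\Phi_{t+s}-\Phi_t\le Rs/K$. Suppose that $s\le K/R^6$ and that $[t,t+s]$ is good for two balanced words. If their paths have the same nodes at times $t$ and $t+s$, and $\|m_t-m'_t\|_\infty\le2s$, then
\[
\bigl|(m_{t+s}-m_t)-(m'_{t+s}-m'_t)\bigr|\le Cs/R.
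\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

\subsection{Counting across scales}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J=\lceil\sqrt{\ln(1/\eps)}\rceil$, and let $R$ be the largest integer with $2dJR^{J+18}\le1/\eps$. Put $s_j=2dJR^j$ for $0\le j\le J$, and $K=R^6s_J$. Then $\eps K\le R^{-12}$ and
\begin{equation}\label{eq:params}
J\ln(R/J)=(1+o(1))\ln(1/\eps).
\end{equation}
Let $G$ have $N$ nodes and accuracy $\eps$ for $\A^K$.

\emph{A random word.} Identify the residues modulo $dJ$ with the pairs $(i,j)$, where $1\le i\le d$ and $1\le j\le J$. Each of the first $K$ positions then has a type $(i,j)$. For each $j$, cut these positions into consecutive \emph{$j$-blocks} of length $s_j/2$. A $j$-block has $R^j$ positions of each type.

For each $i$, each $j$ and each $j$-block, draw an independent uniform $\chi\in\{0,\dots,R^j-1\}$. Write the letter $i$ in the first $\chi$ positions of type $(i,j)$ of the block, and $0$ in the remaining ones. Append letters deterministically to make the word balanced. Let $(v_t)$ be the path assigned to it by Lemma~\ref{lem:rigid}.

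\emph{The entropy at each scale.} Write $H$ for Shannon entropy and $\mathrm I$ for mutual information, both in nats. With $k_j=K/s_j$ and $0\le p<s_j$, define
\[
Y_j=\bigl(\lfloor m_{ks_j}/s_j\rfloor\bigr)_{0\le k\le k_j},\qquad
V_{j,p}=(v_{p+ks_j})_{0\le k<k_j},\qquad
h_j=\frac1K\sum_{p}H(V_{j,p}\mid Y_j).
\]
Clearly $h_0\ge0$ and $h_J\le\ln N$. The sequence $Y_j$ is a function of $Y_{j-1}$. Its increments lie in $\{0,1\}^d$, so $H(Y_j)\le Ck_j$. It confines each coordinate of each $m_t$, for $t\le K$, to an interval of length $2s_j$.

Each tuple $V_{j-1,p}$ splits into $R$ tuples of the form $V_{j,p'}$. Subadditivity of entropy gives $h_{j-1}\le K^{-1}\sum_pH(V_{j,p}\mid Y_{j-1})$, and hence
\begin{equation}\label{eq:increment}
h_j-h_{j-1}\ge\frac1K\sum_p\mathrm I(V_{j,p};Y_{j-1}\mid Y_j).
\end{equation}

\emph{The gain at one scale.} Fix $j\ge1$ and $p$, and write $V=V_{j,p}$. For $0\le k<k_j-1$, let
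\[
Z_k=\bigl\lfloor(m_{p+(k+1)s_j}-m_{p+ks_j})/s_{j-1}\bigr\rfloor\in\{0,\dots,R\}^d,
\]
and put $Z=(Z_k)_k$. By the chain rule,
\begin{equation}\label{eq:chain}
\mathrm I(V;Y_{j-1}\mid Y_j)\ge H(Z)-H(Y_j)-H(Z\mid Y_{j-1})-H(Z\mid V,Y_j).
\end{equation}
We estimate the three terms that involve $Z$.

Each segment of length $s_j$ contains a whole $j$-block. Select one in each segment, and condition on all variables $\chi$ except those of the selected $j$-blocks. The coordinates of $Z$ become independent, and each takes any given value with probability at most $s_{j-1}/R^j=2dJ/R$. Thus $H(Z)\ge(k_j-1)\,d\ln(R/(2dJ))$.

Given $Y_{j-1}$, each $Z_k$ has at most $C$ possible values. Thus $H(Z\mid Y_{j-1})\le Ck_j$.

Given $V$, $Y_j$, and the fact that the $k$th segment is good, Lemma~\ref{lem:rigid} leaves at most $C$ values for $Z_k$. Since $\Phi$ increases by at most $C$ in total, at most $Ck_j/R$ segments of a word fail to be good. Revealing which segments are good costs at most $k_j\ln2$. Therefore
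\[
H(Z\mid V,Y_j)\le Ck_j+C\,\frac{k_j}{R}\ln(R+1)\le Ck_j.
\]

Since $k_j\ge R^6$, inequalities~\eqref{eq:increment} and~\eqref{eq:chain} give $h_j-h_{j-1}\ge d\ln(R/J)-C$. Summing over $j$ and using~\eqref{eq:params}, we obtain $\ln N\ge(d-o(1))\ln(1/\eps)$. A change of basis does not affect $N(\A,\eps)$, so Lemma~\ref{lem:system} completes the proof.
\end{proof}

\section{LIFTING WITH REDIRECTION}\label{sec:algo}

The graphs of Section~\ref{sec:upper} are built from a nearly extremal norm, which is not known in advance. Algorithm~\ref{alg} needs only a target rate $\gamma$, at the price of a larger exponent. It splits a node along a single outgoing edge, but only when this edge cannot be moved to an existing node. Each node keeps exactly one incoming edge of each label, so the graph remains path-complete.

The procedure is in the spirit of the invariant polytope algorithms~\cite{gp,jcg}. We test domination by a single node, and add an identity term to keep the nodes apart.

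\begin{algorithm}[h]
\caption{Lifting with redirection}\label{alg}
\begin{algorithmic}[1]
\STATE Start with one node, carrying the matrix $I$ and one loop per label.
\WHILE{some edge $(a,b,i)$ violates~\eqref{eq:lmi}}
\STATE Put $Q=\gamma^{-2}A_i^\top P_bA_i$.
\IF{some node carries a matrix $\succeq Q$}
\STATE Let $a'$ be such a node.
\ELSE
\STATE Create a node $a'$ with $P_{a'}=Q+I$ and with copies of the incoming edges of $a$.
\ENDIF
\STATE Replace $(a,b,i)$ by $(a',b,i)$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Let $0<\eps\le1$, and suppose that $\|A_w\|\le\kappa\,(\gamma/(1+\eps))^{|w|}$ for all words $w$, where $\kappa\ge1$ and $\|\cdot\|$ is the Euclidean operator norm. Then Algorithm~\ref{alg} returns a path-complete graph satisfying~\eqref{eq:lmi} with
\[
N\le(1+4\kappa^2/\eps)^{n(n+1)/2}
\]
nodes, after at most $MN$ iterations. For an irreducible system and $\gamma=(1+\eps)\rho(\A)$, one can choose $\kappa$ independently of $\eps$.
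\end{theorem}
\begin{proof}
By induction, each node carries a matrix $\sum_{j=0}^k\gamma^{-2j}A_{w_j}^\top A_{w_j}$ with $|w_j|=j$. Its norm is at most $\kappa^2/(1-(1+\eps)^{-2})\le2\kappa^2/\eps$.

A new matrix $Q+I$ is at distance more than $1$ from every existing matrix $P$, since otherwise $P\succeq Q$. Comparing volumes in the space of symmetric matrices gives the bound on $N$.

The matrices never change, so each iteration permanently repairs the incoming edge of one pair $(b,i)$. The last assertion holds because the products of an irreducible system, normalized by its JSR, are bounded~\cite[Chapter~2]{jungers}.
\end{proof}

\section{CONCLUSION}

In fixed dimension, the exponential size of De Bruijn certificates comes from the requirement that a node be a finite window. Forward and backward lifts preserve this requirement, so no selection rule can make them polynomial, even in expectation on Gaussian systems. Once edges may be redirected, polynomial size is available. The optimal worst-case exponent is $1$ in the plane, and lies between $n-1$ and $n$ for nonnegative systems.

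For general systems with $n\ge3$, we have located the exponent between $n-1$ and $n(n-1)/2$. Whether it grows linearly with $n$ remains open. Combining redirection with the tight-constraint rule of~\cite{nj}, and testing the result numerically, is another natural step.

\appendix
\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

The function $\lambda$ is upper semicontinuous. Indeed, $\lambda(\B)<\mu$ holds exactly when, for some $T>0$, the supremum of the norms of the products of total duration $T$ is less than $e^{\mu T}$. This is an open condition.

The function $\lambda_Q$ is lower semicontinuous. Suppose that $\B_k\to\B$ and $\lambda_Q(\B_k)<\mu$. Conjugate each $\B_k$ to a tuple whose matrices $F$ satisfy $F+F^\top\preceq2\mu I$. Since $\tr F$ is bounded, the symmetric parts are bounded. Since $\tr F^2$ is bounded, so are the skew-symmetric parts. A limit point of the conjugated tuples has quadratic rate at most $\mu$, and all its products have the same traces as those of $\B$. In characteristic zero, these traces determine the irreducible diagonal blocks up to similarity~\cite[\S7]{lam}. Hence $\lambda_Q(\B)\le\mu$.

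Dayawansa and Martin~\cite{dm} gave a planar pair $(B_1,B_2)$ that is exponentially stable under arbitrary switching and has no common quadratic Lyapunov function. Extend both matrices by a diagonal block $-I_{n-2}$, and add $M-2$ modes equal to $-I_n$. The resulting tuple $\B_0$ has $\lambda(\B_0)<0\le\lambda_Q(\B_0)$. Choose $\lambda(\B_0)<\lambda_1<\lambda_2<0$. Irreducible tuples are dense when $M\ge2$, and any irreducible tuple close enough to $\B_0$ has the required properties. \qed

\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

Fix a solution of~\eqref{eq:lmi} with $\gamma=1+2\eps$. Put $\eta=R^{-12}$, $\tau=R^{-4}$ and $\Omega=\diag(\omega)$.

\paragraph{Choice of the path}
On an edge $(a,b,*)$, inequality~\eqref{eq:lmi} reads $|\bar x|_{P_b}|\omega|_{P_a^{-1}}\le\gamma$. Let $u$ be a balanced word of length $L$. By path-completeness, some power of the word $u*$ labels a closed walk. Multiply the inequalities of its $*$-edges, and regroup the factors by copies of $u$. For at least one copy, the corresponding path satisfies
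\[
|\bar x|_{P_{v_0}}\,|\omega|_{P_{v_L}^{-1}}\le\gamma.
\]
We assign this path to $u$. Define
\[
y_t=\sum_i\Bigl(\frac{m_{t,i}}K-1\Bigr)b_i,\qquad\nu=|\bar x|_{P_{v_0}},\qquad
\hat P_t=\frac{D(y_t)P_{v_t}D(y_t)}{\gamma^{2t}\nu^2}.
\]
By~\eqref{eq:lmi}, the matrices $\hat P_t$ are nonincreasing. At the two ends, $|\one|_{\hat P_0}=1$ and $|\omega|_{\hat P_L^{-1}}\le\gamma^{L+1}$. Hence, for all $t$,
\begin{equation}\label{eq:pinch}
|\one|_{\hat P_t}\le1,\qquad|\omega|_{\hat P_t^{-1}}\le1+C\eta.
\end{equation}

\paragraph{The potential}
The matrices $\hat P_t$ may be ill-conditioned, so we work with $U_t=(I+\hat P_t)^{-1}$. These are nondecreasing and lie between $0$ and $I$. Let $z=\one+\omega$. Then
\[
z^\top U_tz=\max_x\,\bigl[(2\,\one^\top x-|x|^2)+(2\,\omega^\top x-|x|_{\hat P_t}^2)\bigr],
\]
and the maximizer is $U_tz$. By~\eqref{eq:pinch}, the value at $x=\one$ is at least $n+1$. Maximizing the two parentheses separately gives at most $n+1+C\eta$. By strong concavity,
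\begin{equation}\label{eq:z}
|U_tz-\one|\le C\sqrt\eta,\qquad z^\top(U_L-U_0)z\le C\eta.
\end{equation}
Define $q(U)=(I-\Omega)U(I-\Omega)-(I-\Omega)$ and
\[
\Phi_t=\tr U_t+\eta^{-1}z^\top U_tz+\tr\arctan\bigl(q(U_t)/\tau\bigr).
\]
Each of the three terms is nondecreasing, and increases by at most $C$ in total.

\paragraph{Good segments}
Let $[t,t+s]$ be good, with $\theta=s/K\le R^{-6}$. Write $U=U_t$ and $\Delta=U_{t+s}-U_t\succeq0$. We have $|\Delta x|^2\le\|\Delta\|\,x^\top\Delta x$ for all $x$. The first two terms of $\Phi$ thus give
\begin{equation}\label{eq:good1}
\|\Delta\|\le R\theta\le\tau,\qquad|\Delta z|\le R\theta\sqrt\eta.
\end{equation}
For a unit vector $\xi$, put $\xi_-=(I-\Omega)\xi$. We claim that
\begin{equation}\label{eq:good2}
|U\xi_--\xi|\le2\tau\quad\Longrightarrow\quad|\Delta\xi_-|\le CR\theta\sqrt\tau.
\end{equation}
To see this, let $q_r=q(U+r\Delta)$ for $r\in[0,1]$. Since $q(U)\xi=(I-\Omega)(U\xi_--\xi)$, we have $|q_r\xi|\le C\tau$. Therefore $\xi\xi^\top\preceq C(I+q_r^2/\tau^2)^{-1}$, and
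\[
\frac d{dr}\tr\arctan(q_r/\tau)=\frac1\tau\tr\bigl[(I+q_r^2/\tau^2)^{-1}(I-\Omega)\Delta(I-\Omega)\bigr]\ge\frac{\xi_-^\top\Delta\xi_-}{C\tau}.
\]
Integrating gives $\xi_-^\top\Delta\xi_-\le C\tau R\theta$, which proves~\eqref{eq:good2}.

\paragraph{Comparing two words}
Take two words as in the statement, and mark the second one by primes. Let
\[
\delta=(y'_{t+s}-y'_t)-(y_{t+s}-y_t)\in\omega^\perp.
\]
Then $|\delta|\le C\theta$. Since the $b_i$ are independent, it suffices to prove that $|\delta|\le C\theta/R$.

Put $W=(\nu/\nu')D(y'_t-y_t)$. Because the end nodes agree,
\[
\hat P'_t=W\hat P_tW,\qquad\hat P'_{t+s}=WD(\delta)\hat P_{t+s}D(\delta)W.
\]
By~\eqref{eq:pinch}, $\omega^\top W\one\le|\omega|_{\hat P_t^{-1}}|\one|_{\hat P'_t}\le1+C\eta$. As $|y'_t-y_t|\le C\theta$, this gives $\nu/\nu'\le1+C(\theta+\eta)$. Exchanging the two words gives the reverse bound. Hence $W=I+O(R^{-6})$.

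Replacing $\hat P$ by $W\hat PW$ replaces $U$ by
\[
\Psi_W(U)=W^{-1}U\bigl(I+(W^{-2}-I)U\bigr)^{-1}W^{-1}.
\]
This map is smooth for $W$ near $I$ and $\|U\|\le2$, and $\Psi_I$ is the identity. The derivative of $\Psi_{D(\delta)}(U)$ at $\delta=0$ is $-T$, where
\[
T(\delta)=U\diag(\delta)(I-U)+(I-U)\diag(\delta)U.
\]
We have $U'=\Psi_W(U)$ and $U'+\Delta'=\Psi_W(\Psi_{D(\delta)}(U+\Delta))$. Taylor's formula and~\eqref{eq:good1} yield
\begin{equation}\label{eq:T}
U'=U+O(R^{-6}),\qquad T(\delta)=\Delta-\Delta'+O(\theta R^{-5}).
\end{equation}
Assume $\delta\ne0$, and put $\xi=\delta/|\delta|$. We distinguish two cases.

\paragraph{Case $|U\xi_--\xi|\ge\tau$}
By~\eqref{eq:z}, $T(\xi)z=\xi-U\xi_-+O(\sqrt\eta)$. For large $R$, this vector has norm at least $\tau/2$. On the other hand, \eqref{eq:good1} and~\eqref{eq:T} give $|T(\delta)z|\le C\theta R^{-5}$. Hence $|\delta|\le C\theta/R$.

\paragraph{Case $|U\xi_--\xi|<\tau$}
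By~\eqref{eq:T}, the implication~\eqref{eq:good2} applies to both words. Thus $|T(\delta)\xi_-|\le C\theta/R$. Put $\xi_+=(I+\Omega)\xi^2$ and $r=U\xi_+-\xi^2$. Since $U\xi_-=\xi+O(\tau)$ and $(I-U)\xi_-=-\Omega\xi+O(\tau)$, we have $T(\xi)\xi_-=-r+O(\tau)$. Moreover, $U(I-U)\succeq0$, so
\[
0\le(U\xi_+)^\top(\xi_+-U\xi_+)=(\xi^2+r)^\top(\Omega\xi^2-r)\le\omega^\top\xi^4+C|r|.
\]
By~\eqref{eq:jensen} and compactness, $\omega^\top\xi^4\le-c$ on the unit sphere of $\omega^\perp$. So $|r|$ is bounded below by a positive constant, and for large $R$ so is $|T(\xi)\xi_-|$. Again $|\delta|\le C\theta/R$. \qed

\end{document}
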